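\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bbA}{\bar{\mathbf{A}}}
\newcommand{\tbA}{\tilde{\mathbf{A}}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\aeq}{\overset{a.e.}{\sim}}

\title{A Row-by-Row Proof of the Asymptotics of the\\ Linear Quasi-Shrinkage Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The constraint matrix of a large optimization problem may be available only through a few noisy copies. Huang, Parolya and van Essen estimate it by linear quasi-shrinkage. Their main theorem gives almost sure deterministic equivalents for the three traces that determine the estimator, and its proof relies on the Bai--Silverstein inequality for quadratic forms and on Rosenthal's inequality. We prove the theorem under the same assumptions with neither tool. Each row of the noise has independent entries, and the rows can be combined by the triangle inequality. The only other ingredient is a classical bound for sums of independent scalars, which we prove in a few lines. The consistency of the data-driven coefficients and the formula for the asymptotic loss then follow by an orthogonal projection.
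\end{abstract}

\section{Introduction}

When a problem with many linear constraints is built from a handful of measurements, the sample average of the constraint matrix retains a large amount of noise (see, e.g., \citealp{xu}). A classical remedy, going back to \citet{js}, is to shrink the average towards a fixed target.

\citet{lw} developed linear shrinkage for large covariance matrices and interpreted it as an orthogonal projection. For a mean vector and the all-ones target, \citet{wang} found optimal coefficients and a loss formula of the same form as those below. They proved convergence in probability when the spectrum of the covariance matrix is bounded. \citet{bop} studied shrinkage of a mean vector whose dimension grows in proportion to the sample size. \citet{hpe} treat an $m\times p$ constraint matrix and a fixed sample size. They obtain almost sure convergence while bounding only the normalized trace of the noise covariance $\bS$. Their main result is Theorem~3.8 of that paper, from which they derive the consistency of the coefficients and the asymptotic loss (their Theorem~3.10).

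Theirs is the only proof of this result known to us. It writes the squared norm of the noise as a sum over \emph{columns}. Each column contributes a quadratic form, which is bounded by Lemma~B.26 of \citet{bs}, itself proved through martingale moment inequalities. The columns are then combined by the inequality of \citet{ros}. A separate lemma, again based on Rosenthal's inequality, handles the terms that are linear in the noise.

The strength of the quadratic form inequality is that it detects cancellation inside a column, through the quantity $\tr(\bS^2)$. The original proof then bounds $\tr(\bS^2)$ by $(\tr\bS)^2$, so this cancellation is never used. We therefore sum over \emph{rows}. A row contributes a sum of independent scalars, and the triangle inequality adds up the rows regardless of how they depend on each other.

For the scalar sums we use a form of the inequality of \citet{mz}, with the constant of \citet{rio}. We prove it by the leave-one-out device of Stein's method; see \citet{cha} and \citet{crt} for related derivations of moment inequalities. Neither this inequality nor the passage from summable moments to almost sure convergence is new. What this note contributes is the following:
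\begin{enumerate}
\item The main theorem of \citet{hpe} is proved at full strength without any estimate for quadratic forms. The only inequalities taken for granted are those of H\"older, Minkowski and Jensen.
\item The linear and quadratic terms are bounded by the same argument, in one line each. That argument permits arbitrary dependence between the rows of the noise.
\item One short calculation gives the asymptotic loss of both oracles and of the data-driven estimator.
\end{enumerate}

Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:est} lists the assumptions and then treats the oracles, the main theorem, the data-driven coefficients and the loss. Section~\ref{sec:concl} concludes. The complete proof of the main theorem consists of the proof of Theorem~\ref{thm:main} and Lemma~\ref{lem:mz}.

\section{Problem setup}\label{sec:setup}

The underlying problem is $\max_{\mathbf{x}\in\mathbf{X}}\{f(\mathbf{x}):\bA\mathbf{x}\le\mathbf{b}\}$. The deterministic matrix $\bA\in\mathbb{R}^{m\times p}$ is unknown, and noisy copies $\tbA^1,\dots,\tbA^n$ are observed. Their average and its error are
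\[
\bbA=\frac1n\sum_{k=1}^n\tbA^k,\qquad \bN=\bbA-\bA .
\]
Given a deterministic target $\bU\in\mathbb{R}^{m\times p}$, one replaces $\bA$ by $\alpha\bbA+\beta\bU$ and incurs the loss
\[
L(\alpha,\beta)=\|\alpha\bbA+\beta\bU-\bA\|^2 .
\]
Here $\ip{\bB}{\bD}=\tr(\bB\bD^\top)$ and $\|\bB\|^2=\ip{\bB}{\bB}$. For a scalar random variable, $\|X\|_r=(\E|X|^r)^{1/r}$.

All matrices depend on $m$, and we usually omit this index. We write $X_m\aeq Y_m$ if $X_m-Y_m\to0$ almost surely as $m\to\infty$.

\section{Linear quasi-shrinkage estimator}\label{sec:est}

\subsection{Assumptions and interpretations}

We work under the hypotheses of \citet{hpe}.
\begin{itemize}
\item[(A.1)] The sequence $\|\bA\|^2/(mp)$ is bounded.
\item[(A.2)] As $m\to\infty$, we have $p=p(m)\to\infty$ and $m/p\to c\in[0,\infty)$.
\item[(A.3)] The sample size $n>1$ is fixed and $\tbA^k=\bA+\bS^{1/2}\bE^k$. Here $\bS$ is a positive definite $m\times m$ matrix with symmetric square root $\bS^{1/2}$, and $\tr(\bS)/m$ is bounded away from $0$ and $\infty$. The matrices $\bE^1,\dots,\bE^n$ are independent. Each has i.i.d.\ centered entries of unit variance, whose absolute moments of order $4+\varepsilon$ are bounded uniformly in $m$, for some $\varepsilon>0$.
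\end{itemize}
As in their Remark~3.6, the target is scaled so that $\|\bU\|^2/(mp)$ is bounded away from $0$ and $\infty$. We denote the mean variance of the entries of $\bN$ by
\[
s=\frac{\tr\bS}{nm}.
\]
These hypotheses allow $\bS$ to have an eigenvalue of order $m$. The law of the entries may change with $m$, and no relation is imposed between the noise matrices for different $m$.

\subsection{Linear estimating procedure}

We follow the three stages of \citet{hpe}: minimize the loss in finite dimension, find deterministic equivalents of the minimizers, and estimate those from the data.

\subsubsection{Finite-dimension oracles}

Let $P$ be the orthogonal projection of $\mathbb{R}^{m\times p}$ onto the orthogonal complement of $\bU$. Thus
\begin{equation}\label{eq:proj}
P\bB=\bB-\frac{\ip{\bB}{\bU}}{\|\bU\|^2}\,\bU,\qquad
\ip{P\bB}{P\bD}=\ip{\bB}{\bD}-\frac{\ip{\bB}{\bU}\ip{\bD}{\bU}}{\|\bU\|^2}.
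\end{equation}
For a given $\alpha$, the best $\beta$ cancels the component of $\alpha\bbA-\bA$ along $\bU$ and leaves the loss $\|\alpha P\bbA-P\bA\|^2$. Hence, if $P\bbA\ne0$, the unique minimizer of $L$ is
\begin{equation}\label{eq:oracle}
\alpha_m^*=\frac{\ip{P\bbA}{P\bA}}{\|P\bbA\|^2},\qquad
\beta_m^*=\frac{\ip{\bA}{\bU}-\alpha_m^*\ip{\bbA}{\bU}}{\|\bU\|^2}.
\end{equation}
By \eqref{eq:proj}, these are the oracles in Theorem~3.4 of \citet{hpe}.

\subsubsection{Asymptotic equivalents of the oracles}

The oracles depend on the data through three traces, which the main theorem describes.

\begin{theorem}[\citealp{hpe}, Theorem 3.8]\label{thm:main}
If (A.1)--(A.3) hold, then
\[
\frac{\ip{\bbA}{\bU}}{mp}\aeq\frac{\ip{\bA}{\bU}}{mp},\qquad
\frac{\ip{\bbA}{\bA}}{mp}\aeq\frac{\ip{\bA}{\bA}}{mp},\qquad
\frac{\ip{\bbA}{\bbA}}{mp}\aeq\frac{\ip{\bA}{\bA}}{mp}+\frac{\tr\bS}{nm}.
\]
\end{theorem}

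\begin{proof}
Since $\bbA=\bA+\bN$, it suffices to show that the three variables
\begin{equation}\label{eq:three}
\frac{\ip{\bN}{\bU}}{mp},\qquad \frac{\ip{\bN}{\bA}}{mp},\qquad \frac{\|\bN\|^2}{mp}-s
\end{equation}
tend to zero almost surely. By Lemma~\ref{lem:mz}, independent centered scalars $X_j$ satisfy
\begin{equation}\label{eq:mz}
\Big\|\sum_j X_j\Big\|_q^2\le(q-1)\sum_j\|X_j\|_q^2\qquad(q>2).
\end{equation}
Put $r=2+\varepsilon/2$ and $\tau_i=(\Sigma_{ii}/n)^{1/2}$, so that $\sum_i\tau_i^2=ms$. Below, $C$ denotes constants that depend only on $\varepsilon$ and the moment bound in (A.3).

The entry $N_{ij}=\frac1n\sum_{k,l}(\bS^{1/2})_{il}E^k_{lj}$ involves only the $j$-th columns of the matrices $\bE^k$, and its squared coefficients add up to $\tau_i^2$. Using \eqref{eq:mz} with $q=2r=4+\varepsilon$, we find for every row $i$ that
\begin{equation}\label{eq:row}
N_{i1},\dots,N_{ip}\ \text{are independent and centered},\qquad
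\E N_{ij}^2=\tau_i^2,\qquad \|N_{ij}\|_{2r}\le C\tau_i .
\end{equation}
In particular, $\|N_{ij}^2-\tau_i^2\|_r\le\|N_{ij}\|_{2r}^2+\tau_i^2\le C\tau_i^2$.

Now apply the triangle inequality across the rows and \eqref{eq:mz} within each row. For $\bB\in\{\bU,\bA\}$,
\begin{align}
\big\|\ip{\bN}{\bB}\big\|_r
&\le\sum_i\Big\|\sum_jB_{ij}N_{ij}\Big\|_r
\le C\sum_i\tau_i\Big(\sum_jB_{ij}^2\Big)^{1/2}
\le C\sqrt{ms}\,\|\bB\|,\label{eq:lin}\\
\big\|\ip{\bN}{\bN}-mps\big\|_r
&\le\sum_i\Big\|\sum_j(N_{ij}^2-\tau_i^2)\Big\|_r
\le C\sum_i\tau_i^2\sqrt p
= C\,ms\sqrt p,\label{eq:quad}
\end{align}
where the last step of \eqref{eq:lin} is the Cauchy--Schwarz inequality. Both bounds are $O(m\sqrt p)$. So each variable $Z_m$ in \eqref{eq:three} has $\|Z_m\|_r=O(p^{-1/2})$, which is $O(m^{-1/2})$ by (A.2). Since $r>2$,
\[
\E\sum_m|Z_m|^r=\sum_mO(m^{-r/2})<\infty .
\]
The series $\sum_m|Z_m|^r$ therefore converges almost surely, and its terms tend to zero.
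\end{proof}

\begin{remark}\label{rem:dep}
The representation $\bS^{1/2}\bE^k$ was used only to obtain \eqref{eq:row}. The theorem thus holds for any noise satisfying \eqref{eq:row} with $s=\frac1m\sum_i\tau_i^2$ bounded, whatever the dependence between its rows. In particular, it holds for $n=1$.
\end{remark}

\begin{remark}
The rates implicit in the original proof are retained. Applying the last step to $p^\delta Z_m$ gives $Z_m=o(p^{-\delta})$ almost surely for every $\delta<\frac12-\frac2{4+\varepsilon}$. The bound \eqref{eq:lin} holds equally with $2r$ in place of $r$, so for the two linear terms any $\delta<\frac12-\frac1{4+\varepsilon}$ is allowed.
\end{remark}

Let $a=\|P\bA\|^2/(mp)$, which is bounded by (A.1). Theorem~\ref{thm:main}, identity \eqref{eq:proj} and the scaling of $\bU$ give
\begin{equation}\label{eq:projected}
\frac{\ip{P\bbA}{P\bA}}{mp}\aeq a,\qquad \frac{\|P\bbA\|^2}{mp}\aeq a+s .
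\end{equation}
As $s$ is bounded away from zero, almost surely $P\bbA\ne0$ for all large $m$. Substitution in \eqref{eq:oracle} yields
\begin{equation}\label{eq:asym}
\alpha_m^*\aeq\alpha^*:=\frac{a}{a+s},\qquad
\beta_m^*\aeq\beta^*:=(1-\alpha^*)\frac{\ip{\bA}{\bU}}{\|\bU\|^2}.
\end{equation}
These are the asymptotic oracles. Both are bounded sequences, and $0\le\alpha^*<1$.

\subsubsection{Consistent estimators of the asymptotic oracles}

In terms of $P$, the bona fide estimators of \citet{hpe} read
\[
\hat\sigma^2=\frac{\sum_{k}\|\tbA^k-\bbA\|^2}{(n-1)mp},\qquad
\hat\alpha^*=1-\frac{mp\,\hat\sigma^2}{n\|P\bbA\|^2},\qquad
\hat\beta^*=(1-\hat\alpha^*)\frac{\ip{\bbA}{\bU}}{\|\bU\|^2}.
\]
As in their Lemma~3.9, consistency comes from applying the main theorem to each observation.

\begin{lemma}\label{lem:cons}
If (A.1)--(A.3) hold, then $\hat\sigma^2\aeq\tr(\bS)/m$, $\hat\alpha^*\aeq\alpha^*$ and $\hat\beta^*\aeq\beta^*$.
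\end{lemma}

\begin{proof}
Let $\bN^k=\tbA^k-\bA$. The convergence of the last variable in \eqref{eq:three}, for a sample consisting of $\tbA^k$ alone, gives $\|\bN^k\|^2/(mp)\aeq\tr(\bS)/m=ns$. Hence
\[
\hat\sigma^2=\frac{\sum_k\|\bN^k\|^2-n\|\bN\|^2}{(n-1)mp}\aeq\frac{n^2s-ns}{n-1}=ns .
\]
By \eqref{eq:projected}, $\hat\alpha^*\aeq1-s/(a+s)=\alpha^*$. The first assertion of Theorem~\ref{thm:main} then gives $\hat\beta^*\aeq\beta^*$.
\end{proof}

\subsection{Analysis of loss}

The next statement contains Theorem~3.10 and Remark~3.11 of \citet{hpe}.

\begin{theorem}\label{thm:loss}
Assume (A.1)--(A.3). For any possibly random coefficients $\alpha_m\aeq\alpha^*$ and $\beta_m\aeq\beta^*$,
\[
\frac{L(\alpha_m,\beta_m)}{mp}\aeq\alpha^*\,\frac{\tr\bS}{nm}.
\]
This applies in particular to $(\alpha_m^*,\beta_m^*)$, $(\alpha^*,\beta^*)$ and $(\hat\alpha^*,\hat\beta^*)$.
\end{theorem}

\begin{proof}
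By Theorem~\ref{thm:main}, the coefficients of the quadratic polynomial $L/(mp)$ are almost surely bounded in $m$. Since $(\alpha^*,\beta^*)$ is bounded too, it suffices to evaluate $L/(mp)$ at that point. There,
\[
\alpha^*\bbA+\beta^*\bU-\bA=\alpha^*\bN-(1-\alpha^*)P\bA .
\]
The matrix $P\bA$ is a combination of $\bA$ and $\bU$ with bounded coefficients. The convergence of \eqref{eq:three} therefore gives $\ip{\bN}{P\bA}/(mp)\aeq0$ and
\[
\frac{L(\alpha^*,\beta^*)}{mp}\aeq(\alpha^*)^2s+(1-\alpha^*)^2a=\frac{as}{a+s}=\alpha^*s .
\]
The last assertion follows from \eqref{eq:asym} and Lemma~\ref{lem:cons}.
\end{proof}

The sample average has normalized loss $\|\bN\|^2/(mp)\aeq s$. Quasi-shrinkage thus multiplies the asymptotic loss by the factor $\alpha^*<1$.

\section{Conclusion}\label{sec:concl}

Once the noise is summed along its rows, the asymptotics of the linear quasi-shrinkage estimator reduce to the two bounds \eqref{eq:lin} and \eqref{eq:quad}. In these bounds the covariance matrix enters only through its diagonal, which explains why a condition on its trace suffices. The moment assumption cannot be lowered to a uniform bound on fourth moments, as Appendix~\ref{app:ex} shows. The argument does use independence within each row, and noise that is correlated in both directions would be a natural next case.

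\appendix

\section{Supplemental proof}

\begin{lemma}[\citealp{mz}; \citealp{rio}]\label{lem:mz}
Let $q>2$, let $X_1,\dots,X_d\in L^q$ be independent and centered, and put $S=\sum_jX_j$. Then $\|S\|_q^2\le(q-1)\sum_j\|X_j\|_q^2$.
\end{lemma}

\begin{proof}
Let $\varphi(x)=|x|^{q-2}x$, so that $x\varphi(x)=|x|^q$ and $\varphi'(x)=(q-1)|x|^{q-2}$. Independence gives $\E[X_j\varphi(S-X_j)]=0$, and hence
\[
\|S\|_q^q=\sum_j\E\big[X_j\big(\varphi(S)-\varphi(S-X_j)\big)\big]
=(q-1)\sum_j\int_0^1\E\big[X_j^2\,|S-tX_j|^{q-2}\big]\,dt .
\]
Since $S-X_j=\E[S\mid X_l,\ l\ne j]$, Jensen's inequality gives $\|S-X_j\|_q\le\|S\|_q$. By convexity of the norm, $\|S-tX_j\|_q\le\|S\|_q$ for all $t\in[0,1]$. H\"older's inequality with exponents $q/2$ and $q/(q-2)$ now bounds the $j$-th integrand by $\|X_j\|_q^2\|S\|_q^{q-2}$. If $\|S\|_q=0$ there is nothing to prove. Otherwise, divide by $\|S\|_q^{q-2}$.
\end{proof}

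\section{Bounded fourth moments are not enough}\label{app:ex}

This appendix is not used in the proofs above. It shows that Theorem~\ref{thm:main} fails for $\varepsilon=0$ when the law of the entries may vary with $m$.

Take $n=2$, $p=m\ge10$, $\bA=0$ and $\bS=\operatorname{diag}(m,1,\dots,1)$, so that $s<1$. Let the entries of $\bE^1$ and $\bE^2$ be symmetric and independent, also across different $m$. Let their squares equal $9m$ with probability $m^{-2}$, and $(1-9/m)/(1-m^{-2})$ otherwise. They have variance $1$ and fourth moment at most $82$.

Let $G_m$ be the event that $E^1_{1j}=3\sqrt m$ and $E^2_{1j}>0$ for some $j$. These events are independent, and
\[
\mathbb{P}(G_m)=1-\Big(1-\frac1{4m^2}\Big)^m\ge1-e^{-1/(4m)}\ge\frac1{8m}.
\]
By the second Borel--Cantelli lemma, almost surely infinitely many of them occur. On $G_m$ some entry of $\bbA$ is at least $3m/2$, so $\|\bbA\|^2/(mp)\ge9/4$. As $s<1$, the third assertion of Theorem~\ref{thm:main} fails.

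\end{document}
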